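# Boosting a Weak Learner Whose Edge Depends on the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak learners whose edge over random guessing decays as the training distribution moves away from the target distribution. If the edge at Kullback–Leibler divergence $r$ is $\gamma(r)$, how many calls are needed to reach error $\varepsilon$? We answer this question for every nonincreasing $\gamma$ and every $\varepsilon$, with upper and lower bounds that agree within an absolute constant in the limit of small edges. The answer is an explicit integral involving a one-sided average of $\gamma^2$. Near the best achievable accuracy, our booster can need exponentially fewer calls than any booster that relies only on smoothness. We also determine that best accuracy exactly, and find the optimal number of calls in the hard-core lemma at densities close to one.

## 1. INTRODUCTION

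A boosting algorithm reweights the examples and asks a weak learner to beat random guessing under the new weights. The usual theory assumes the same edge for all weightings. It is more plausible that the edge shrinks as the weights concentrate on the hard examples.

Freund [Fre95, Section 4.1] modeled this by letting the edge depend on the Kullback–Leibler divergence of the weighting from the target distribution. He gave one rate of decay that his algorithm tolerates. For a constant edge, the same paper determines the optimal number of calls. We ask for the optimal number of calls under an arbitrary rate of decay. To our knowledge this question has not been considered.

Later work mostly controls the maximal ratio between the weighting and the target distribution. This is the approach of smooth boosting [Ser03, Gav03] and of the closely related hard-core lemma [Imp95, KS03]. Write
$$R=\ln\frac1{2\varepsilon}.$$
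Holenstein [Hol05] showed that ratios up to $e^R$ suffice for error $\varepsilon$. Barak, Hardt and Kale [BHK09] and Vadhan and Zheng [VZ13] obtain optimal smoothness with $O(\log(1/\varepsilon)/\gamma^2)$ calls. This number is tight for a constant edge and small $\varepsilon$ [Fre95, LTW11]; see [BHKT24] for lower bounds on sample and circuit size. When the edge decays, these bounds charge every call at the worst edge, $\gamma(R)$. Adaptive boosters [FS97, Gav03] profit from large edges when they occur, but their guarantees do not identify the optimal number of calls for a given decay.

Our answer is expressed by two quantities:
$$\bar\gamma(r)^2=\int_0^1\gamma\big(r+e^{-1/s}\big)^2\,ds,\qquad
J(\gamma,R)=\int_0^R\frac{\min(1,R-r)}{\bar\gamma(r)^2}\,dr. \tag{1}$$
We prove that $1+O(J)$ calls always suffice, and that $\Omega(J)$ calls are necessary in the limit of small edges, whatever rule combines the hypotheses. We assume only that $\gamma$ is nonincreasing. Replacing $\bar\gamma$ by $\gamma$ would make the statement false.

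The result has three notable consequences.

First, the choice of divergence matters. For the decay considered by Freund there is a smallest reachable error. The cost of coming within a factor $1+\delta$ of it grows like $\ln^2(1/\delta)$ in the Kullback–Leibler model, but at least like $1/\delta^2$ in the maximal-ratio model.

Second, large edges near the target distribution can reduce the cost by an unbounded factor in the Kullback–Leibler model. For a Rényi divergence of any order above one, the learner is essentially no better than its worst edge.

Third, constructing a hard-core distribution of density $1-\delta$ takes $\Theta(\delta^2\ln(1/\delta)/\gamma^2)$ calls as $\gamma\to0$. The usual relative-entropy argument gives order $\delta/\gamma^2$.

Our strategy builds on several known ideas. It uses the potential of Kearns and Mansour [KM99], merges cells as Mansour and McAllester do [MM02], and freezes a random walk as Long and Servedio do [LS05]. Its analysis pairs a bounded martingale with a subgaussian one, as in work on the maximal variation of martingales [MZ77, DM98]. The new ingredient is a step schedule that matches the frozen mass to the decay of the edge. The lower bound combines Freund's independent noise with small, hidden subpopulations at many scales.

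Section 2 defines the game and gives a simple strategy. Section 3 proves the two main bounds. Section 4 treats hard-core distributions, the best achievable accuracy, and other divergences. Section 5 lists open problems.

## 2. THE GAME WITH A VARIABLE EDGE

### 2.1. Preliminaries

Let $(X,D)$ be a probability space and $y:X\to\{-1,1\}$ a concept. A *profile* is a nonincreasing function $\gamma:[0,\infty]\to[0,1/2]$ with $\gamma(0)>0$. We write $\beta=2\gamma$ and $\bar\beta=2\bar\gamma$. For a target error $0<\varepsilon<1/2$, put $\theta=2\varepsilon=e^{-R}$.

Following [Fre95], we call the players the *weightor* and the *chooser*. A round has two steps.

1. The weightor presents a distribution $Q$ that has a density with respect to $D$.
2. The chooser returns $h:X\to\{-1,1\}$ with $E_Q[yh]\ge\beta(\mathrm{KL}(Q\|D))$.

After $k$ rounds the weightor selects any Boolean function $F$ and suffers the loss $D(F(h_1,\dots,h_k)\ne y)$. Let $K(\gamma,\varepsilon)$ be the least $k$ for which it can guarantee loss at most $\varepsilon$ for every space and concept. In applications, $D$ is uniform on a training set and a round is a call to the weak learner.

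Unmarked expectations refer to $D$, and $E[f;U]$ means $E[f\mathbf 1_U]$. For a finite partition of $X$, define
$$u=E[y\mid\text{cell}],\qquad z=\sqrt{1-u^2},\qquad Z=E[z],\qquad M=E[1-|u|].$$
The best rule that is constant on cells is $\operatorname{sign}u$, and its error is $M/2$. Thus the weightor wins when $M\le\theta$. Note that $M\le Z$. We call $Z(U)=E[z;U]$ the *$z$-mass* of a union of cells $U$.

### 2.2. The Balanced Weighting

If $Z(U)>0$, let $Q_U$ have density
$$\frac{\mathbf 1_U}{Z(U)}\sqrt{\frac{1-yu}{1+yu}}.$$
Given a hypothesis $h$, define numbers $\bar h$ and $b$ on each cell by
$$E[h\mid\text{cell},y]=\bar h+yb.$$
On a cell containing only one label, take $b=0$.

**LEMMA 2.1.** *We have $\mathrm{KL}(Q_U\|D)=-\ln Z(U)$ and $E_{Q_U}[yh]=E[zb;U]/Z(U)$. When a cell is split by $h$, the part on which $h=\pm1$ has at most a fraction $(1\pm\bar h)/2$ of its $z$-mass. The two parts together have at most a fraction $\sqrt{1-b^2}$.*

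*Proof.* Within a cell $C\subseteq U$, each label has weight $Z(C)/(2Z(U))$. The logarithms of the square root for the two labels cancel. This proves both identities.

Let $P_+$ and $P_-$ be the laws of $h$ in the cell given the two labels. The part $\{h=v\}$ has a fraction $\sqrt{P_+(v)P_-(v)}\le(1+v\bar h)/2$ of the $z$-mass. If these fractions sum to $g$, then Cauchy–Schwarz gives
$$2|b|=\sum_v|P_+(v)-P_-(v)|\le\sqrt{2-2g}\,\sqrt{2+2g}.\qquad∎$$

The first identity is an instance of the duality between boosting and entropy projection [KW99]. It gives a strategy that need not know the profile.

**THEOREM 2.2.** $\displaystyle K(\gamma,\varepsilon)\le\Big\lceil\int_0^R\frac{dr}{2\gamma(r)^2}\Big\rceil.$

*Proof.* In every round, present $Q_X$ and split all cells. Let $r_t=-\ln Z$ after $t$ rounds. Lemma 2.1 and Jensen's inequality give $r_{t+1}\ge r_t+2\gamma(r_t)^2$. As $\gamma$ is nonincreasing, the integral over $[r_t,r_{t+1}]$ is at least one. The weightor has won once $r_t\ge R$. ∎

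## 3. BOOSTING WITH THE OPTIMAL NUMBER OF CALLS

### 3.1. Boosting Using Freezing

Theorem 2.2 waits until $Z\le\theta$, although $M\le\theta$ is enough. The following strategy exploits the difference.

**THEOREM 3.1.** *For every profile and every $\varepsilon$,*
$$K(\gamma,\varepsilon)\le1+160000\,J(\gamma,R).$$
*If $\bar\gamma(R)>0$, the final rule is a branching program over the weak hypotheses whose width is polynomial in $1+J$, $1/\varepsilon$ and $1/\bar\gamma(R)$.*

Assume $J<\infty$, so that $\bar\gamma(r)>0$ for $r<R$. The strategy starts from the trivial partition and works in phases. Suppose a phase begins with values $Z_0$ and $M_0>\theta$. Set
$$\rho=Z_0-\theta,\qquad\delta=\rho/Z_0,\qquad r=-\ln(\theta+\rho/4),$$
$$T=\big\lfloor(100\delta/\bar\beta(r))^2\big\rfloor+1,\qquad\lambda=100\delta/T,\qquad\xi=\rho^2/(32T^2).$$
Let $B(s)=\beta(r+e^{-1/s})$, with $B(0)=\beta(r)$. Define step sizes by
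$$s_1=0,\qquad c_t=\lambda/B(s_t),\qquad s_{t+1}=s_t+c_t^2.$$

A point is *inner* if $|u|\le1/2$ at the start of the phase, and *outer* otherwise. It keeps this type throughout the phase. Each cell also has a score $S$, initially zero. Round $t$ of the phase is as follows.

1. Present $Q_U$, where $U$ consists of the cells with $|S|<5$, and receive $h$. The other cells are *frozen*.
2. On the inner cells in $U$, add $c_tz(h-\bar h)$ to $S$ and round to the nearest multiple of $\xi$. Split all cells by $h$.
3. If $M\le\theta$, stop and output $\operatorname{sign}u$.
4. Merge cells that agree in type, score and $\lfloor u/\xi\rfloor$. If now $Z\le\theta+\rho/2$, end the phase.

**LEMMA 3.2.** *The steps $c_1,\dots,c_T$ are finite and $\sum_{t\le T}c_t^2<1$. If the phase reaches round $T$, the strategy stops in that round.*

*Proof.* We have $T\lambda^2<\bar\beta(r)^2=\int_0^1B^2$. Suppose that $t\le T$, $s_t<1$ and $\int_0^{s_t}B^2\le(t-1)\lambda^2$. Since $B$ is nonincreasing,
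$$(1-s_t)B(s_t)^2\ge\int_{s_t}^1B^2>\lambda^2.$$
Hence $c_t$ is finite and $s_{t+1}<1$. Also $\int_{s_t}^{s_{t+1}}B^2\le\lambda^2$. The first claim follows by induction.

Now suppose that $M>\theta$ in step 3 of round $T$. We bound
$$\Gamma=\sum_{t=1}^Tc_t\,E[zb;U]$$
from below and above, where each term is evaluated in its own round.

A merge changes $u$ by at most $\xi$, and so changes $z$ by at most $\sqrt{2\xi}$. All merges in the phase therefore add at most $T\sqrt{2\xi}=\rho/4$ of $z$-mass. They do not change the integral of $|u|$ over either type, because merged cells have the same sign.

*Part 1: the lower bound.* Give each cell a nominal mass, initially its $z$-mass. Divide it in the proportions $(1\pm\bar h)/2$ at a split, and add nominal masses at a merge. By Lemma 2.1, the sum over cells of $(z\text{-mass}-\text{nominal mass})_+$ grows only at merges. It is thus at most $\rho/4$.

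The nominal masses, divided by $Z_0$, are the marginals of a Markov chain on cells. Along this chain, $S$ is a martingale plus a rounding error of at most $T\xi<1$. The martingale increment in round $t$ lies in an interval of length $2c_t$. By the Azuma–Hoeffding inequality, the nominal mass frozen before round $t$ is at most $2Z_0e^{-8/s_t}$.

The phase has not ended, so $Z>\theta+\rho/2$. Using $\theta+\rho/4\ge Z_0/4$, we obtain
$$Z(U)\ge\theta+\rho/4-2Z_0e^{-8/s_t}\ge e^{-r}\big(1-0.01e^{-1/s_t}\big).$$
Thus $Z(U)\ge Z_0/5$ and $\mathrm{KL}(Q_U\|D)\le r+e^{-1/s_t}$. The chooser must supply correlation $B(s_t)$, which gives
$$\Gamma\ge T\lambda Z_0/5=20\rho. \tag{2}$$

*Part 2: the outer points.* The function $z-(1-|u|)$ is at least $z/2.4$ when $|u|>1/2$, and at least $|u|/2$ when $|u|\le1/2$. Its initial expectation is $Z_0-M_0<\rho$. The outer points therefore have $z$-mass at most $2.4\rho$ initially, and at most $3\rho$ throughout.

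Each split lowers $Z$ by at least $E[zb^2]/2$. Since $Z$ stays above $\theta$, we have $\sum_tE[zb^2]\le2(\rho+\rho/4)$. By Cauchy–Schwarz, the outer points contribute to $\Gamma$ at most
$$\Big(3\rho\sum_tc_t^2\Big)^{1/2}(2.5\rho)^{1/2}<3\rho.$$

*Part 3: the inner points.* On each cell, $E[y(h-\bar h)\mid\text{cell}]=b$. The inner contribution is therefore at most $E[yS_T]+T\xi$, where the subscript $T$ refers to step 3 of round $T$. The score is zero on outer points and always satisfies $|S|<8$. Hence
$$E[yS_T]=E[u_TS_T]\le8E[|u_T|;\text{inner}].$$
Initially, $E[|u|;\text{inner}]\le2(Z_0-M_0)$. It grows by at most $M_0-M_T$, because $E[|u|;\text{outer}]$ never decreases. Its final value is thus at most $2(Z_0-M_T)<2\rho$.

The inner contribution is less than $17\rho$. Together with Part 2, this contradicts (2). ∎

*Proof of Theorem 3.1.* By Lemma 3.2, a phase contains at most $10^4\delta^2/\bar\beta(r)^2$ rounds in which the strategy does not stop. Assign to the phase the interval of $r'$ given by
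$$\theta+\rho/8\le e^{-r'}\le\theta+\rho/4.$$
These intervals have disjoint interiors, since $\rho$ at least halves between phases. The interval has length at least $\delta/8$. On it, $\bar\gamma(r')\le\bar\gamma(r)$ and
$$\min(1,R-r')\ge1-\theta e^{r'}\ge\delta/8.$$
It therefore contributes at least $\delta^2/(16\bar\beta(r)^2)$ to $J$. Summing over phases proves the bound.

A merge leaves $O(\xi^{-2})$ cells. Merges occur only if $T\ge2$, and then $\rho\ge\theta\bar\beta(R)/100$. This bounds the width. ∎

### 3.2. Optimality of the Strategy

Write $\beta_0=\beta(0)$, let $\operatorname{ent}$ denote binary entropy in nats, and put
$$\sigma=\beta_0R+\operatorname{ent}(\beta_0).$$
We take $J=0$ when its second argument is nonpositive.

**THEOREM 3.3.** *There are absolute constants $c,C>0$ such that, for every profile with $\beta_0\le1/2$ and every $\varepsilon$,*
$$K(\gamma,\varepsilon)\ge c\,J(\gamma,R-2\sigma)-C\big(R+\ln^2(1/\beta_0)\big).$$

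Replace $\gamma$ by $\kappa\gamma$ and let $\kappa\to0$. Then $\sigma\to0$, and monotone convergence gives the characterization promised in the introduction.

**COROLLARY 3.4.** *For every profile and every $\varepsilon$, the lower and upper limits of $\kappa^2K(\kappa\gamma,\varepsilon)$ as $\kappa\to0$ lie within absolute constant factors of $J(\gamma,R)$.*

For all lower bounds we use an atomless space and a concept with $E[y]=0$. The chooser creates finite-valued *signals* and returns functions of them. By Lyapunov's convexity theorem, every set can be divided in prescribed proportions under $D$ and $Q$ simultaneously. A new signal can therefore be given any conditional law, given $y$ and the earlier signals, under both $D$ and the current $Q$. We describe signals by these laws.

The quantities $u$ and $M$ now refer to the partition generated by the signals. Every final rule has loss at least $M/2$.

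An *erasure state* consists of a union of cells $H$ such that $u=0$ on $H$ and $|u|=1$ elsewhere. Whenever $M\ge\eta>0$, the chooser can create such a state with $D(H)=\eta$. It places a point in $H$ with probability
$$\frac\eta M\cdot\frac{1-|u|}{1+yu}$$
and otherwise reveals its label. Afterwards it returns $h=y$ outside $H$.

Let $Q_H$ and $D_H$ denote conditioning on $H$, and let $\Delta$ be their total variation distance. If $Q(H)=0$, every such answer is legal and we set $\Delta=1$.

**LEMMA 3.5.** *Suppose $D(H)=e^{-r-\sigma}\ge\theta$ with $r\ge0$. An answer is legal if $E_{Q_H}[yh]\ge\beta(r+\Delta^2)$.*

*Proof.* Let $t=Q(X\setminus H)$. The overall correlation is at least $\max(t,E_{Q_H}[yh])$, which settles the case $t\ge\beta_0$. Otherwise, the chain rule and Pinsker's inequality give
$$\mathrm{KL}(Q\|D)\ge(1-t)(r+\sigma+2\Delta^2)-\operatorname{ent}(t)\ge r+\Delta^2.\qquad∎$$

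Suppose the chooser answers $n$ rounds with independent noisy copies of $y$, each of correlation $B$. The laws of these answers under the two labels have total variation distance at most $\sqrt{1-(1-B^2)^n}\le B\sqrt n$. When $\Delta$ is small, the chooser can reveal less.

**LEMMA 3.6.** *Let $n\ge\ell\ge1$, and suppose $a=2B\sqrt{n/\ell}\le1/2$. The chooser can answer $n$ rounds having $\Delta\le e^{-\ell}/32$, each with $E_{Q_H}[yh]\ge B$, so that the laws of the answers under $D_H$ given the two labels have total variation distance at most $a$.*

*Proof.* Put $\lambda=\sqrt{\ell/n}$ and $v_j=yh_j$. Consider the following law for $(v_1,\dots,v_n)$, independent of $y$. With probability $1-a$ the bits are independent and fair. With probability $a$ they are independent with mean $\lambda$. The first component gives the same law of answers under both labels, which proves the distance bound.

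The chooser generates each bit from its conditional law given the previous bits. Thus it never fixes the component to which a point belongs. The conditional mean of the next bit is $\lambda\pi$, where
$$\pi=\frac{aL}{1-a+aL},\qquad L=\prod_{\text{previous }j}(1+\lambda v_j).$$
Under $D_H$, the mean of $\pi$ is $a$ and its second moment is at most $2a^2(1+\lambda^2)^n\le2a^2e^\ell$. We may assume $a>0$. Put $W=8ae^\ell$. Since $\min(\pi,W)\ge\pi-\pi^2/W$,
$$E_{Q_H}[\pi]\ge E_{D_H}[\min(\pi,W)]-W\Delta\ge a/2.$$
The correlation is therefore at least $\lambda a/2=B$. ∎

We now run this construction at many scales at once.

**LEMMA 3.7.** *Let $r\ge0$ and $0<\delta\le1/2$, and suppose $\theta\le D(H)\le e^{-r-\delta-\sigma}$. The chooser can play at least*
$$\frac{\delta^2}{5632\,\bar\beta(r)^2}-\ln\frac e\delta$$
*rounds while keeping $M\ge(1-\delta)D(H)$.*

*Proof.* Let $I\ge1$ be the least integer with $2^I\ge\ln(1/\delta)$. Then $2^I\le2\ln(e/\delta)$. Put
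$$d_i=e^{-2^i}/32,\qquad B_i=\beta(r+d_{i+1}^2).$$
A round has class $0$ if $\Delta>d_1$, class $i$ if $d_{i+1}<\Delta\le d_i$ with $1\le i<I$, and class $I$ if $\Delta\le d_I$. By Lemma 3.5, correlation $B_i$ on $H$ suffices in class $i$. For class $I$ this uses $d_{I+1}^2\le\delta$.

We have $d_{i+1}^2\ge e^{-11\cdot2^i}$. Hence $\beta(r+e^{-1/s})\ge B_i$ for $s\in(2^{-i}/22,2^{-i}/11]$. Integrating over these disjoint intervals gives
$$\sum_{i=0}^I2^{-i}B_i^2\le V:=22\,\bar\beta(r)^2. \tag{3}$$
If $V=0$, fair coins answer all rounds. Otherwise put $N=\delta^2/(256V)$. We may assume $N\ge\ln(e/\delta)$, and we show how to play $\lfloor N\rfloor$ rounds.

In class $0$, use independent copies of correlation $B_0$. In class $i\ge1$, use Lemma 3.6 with $\ell=2^i$ on successive batches of lengths $\ell,4\ell,16\ell,\dots$. If class $i$ occurs $n_i$ times, the distance bounds of the batches it opens sum to at most
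$$4B_i+8B_i\sqrt{n_i/2^i}.$$
This bound also holds for class $0$. By (3) and Cauchy–Schwarz, the sum over all classes is at most
$$4\sqrt{2^{I+1}V}+8\sqrt{NV}\le\delta.$$
In particular, every batch has $a\le1/2$, as required.

Under $D_H$, the batches are independent given $y$. Total variation is subadditive over products, so the joint laws under the two labels have distance at most $\delta$. Since the labels are balanced on $H$, this distance equals $E_{D_H}|u|$. ∎

*Proof of Theorem 3.3.* Assume $R>2\sigma$. Set $R'=R-\sigma$ and $\theta'=e^{-R'}$, and define
$$\rho_j=(1-\theta')2^{-j},\qquad\eta_j=\theta'+\rho_j,\qquad r_j=-\ln\eta_j,\qquad\delta_j=\frac{\rho_j}{2\eta_j}.$$
Then $\eta_{j+1}=(1-\delta_j)\eta_j$ and $r_j\ge r_{j-1}+\delta_j$.

In stage $j=2,3,\dots$, the chooser creates an erasure state of measure $\eta_je^{-\sigma}$ and applies Lemma 3.7 with $r=r_{j-1}$ and $\delta=\delta_j$. This leaves $M\ge\eta_{j+1}e^{-\sigma}>\theta$. The weightor has not won, and the next stage can begin.

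The interval $[r_{j-2},r_{j-1}]$ has length at most $4\delta_j$. On it,
$$\min(1,R'-r)\le2(1-\theta'e^r)\le16\delta_j.$$
Its contribution to $J(\gamma,R')$ is therefore at most $64\delta_j^2/\bar\gamma(r_{j-1})^2$. This is a constant multiple of the main term in Lemma 3.7.

Stop after the first stage with $r_{j-1}\ge R'-\beta_0$. Since $\beta_0\le\sigma$, the intervals used cover $[0,R-2\sigma]$. The main terms thus sum to at least $cJ(\gamma,R-2\sigma)$.

Every stage used has $\delta_j\ge\beta_0/16$. There are $O(R)$ stages with $\rho_j\ge\theta'$, and these have $\delta_j\ge1/4$. There are $O(\ln(1/\beta_0))$ others. The terms $\ln(e/\delta_j)$ therefore sum to $O(R+\ln^2(1/\beta_0))$. ∎

For slowly varying profiles and large $R$, the leading constant is the one in Theorem 2.2.

**THEOREM 3.8.** *For every $\tau>0$ there is $C_\tau$ such that, for every profile and every $R>C_\tau$,*
$$\liminf_{\kappa\to0}\kappa^2K(\kappa\gamma,\varepsilon)\ge\frac1{1+\tau}\int_0^{R-C_\tau}\frac{dr}{2\gamma(r)^2}.$$

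*Proof.* Let $\Phi$ be the standard normal distribution function. Choose $L$ so large that $L'=(1+\tau)L$ satisfies $2\Phi(-\sqrt{2L})>e^{-L'}$.

Stage $j\ge1$ starts from an erasure state of measure $e^{-1-jL'}$. For small $\kappa$, Lemma 3.5 permits independent copies of correlation $b=2\kappa\gamma(jL')$. If $b=0$, the chooser can continue forever. Otherwise it plays $\lfloor2L/b^2\rfloor$ rounds. By the central limit theorem, $M/D(H)$ then tends to $2\Phi(-\sqrt{2L})$, so the next stage can start.

The length of the stage, multiplied by $\kappa^2$, tends to
$$\frac{L}{2\gamma(jL')^2}\ge\frac1{1+\tau}\int_{(j-1)L'}^{jL'}\frac{dr}{2\gamma(r)^2}.$$
Sum over the stages with $1+(j+1)L'<R$, and take $C_\tau=1+2L'$. ∎

### 3.3. Relations to Other Bounds

The table gives the order of $\gamma_0^2K$ as $\gamma_0\to0$.

| Profile $\gamma(r)/\gamma_0$ | Target | Order of $\gamma_0^2K$ |
|---|---|---|
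| $1$ | any $R$ | $\min(R,R^2)$ |
| $\mathbf 1[r\le R]$ | $R\le1$ | $R^2\ln(e/R)$ |
| $e^{-r}$ | $R\ge2$ | $e^{2R}$ |
| $(1-e^{r-R_0})_+$ | $R=R_0-\delta\ge2$, $0<\delta\le1/2$ | $R+\ln^2(1/\delta)$ |

The first row agrees with the binomial bound of [Fre95]. The last is the form of decay in its Theorem 4.4, with negative edges replaced by coin flips.

To evaluate (1), note that for $0<x<1$ we have $e^{-1/s}\le x$ exactly when $s\le1/\ln(1/x)$. At distance $x\le1$ before the end of the profile's support, $(\bar\gamma/\gamma_0)^2$ therefore has order $1/\ln(e/x)$ in the second row and $x^2/\ln(e/x)$ in the last. In the other two rows, $\bar\gamma$ has the order of $\gamma$.

## 4. EXTENSIONS

### 4.1. Hard-Core Distributions of High Density

The second row of the table can be attained with bounded ratios. We use the hard-core weighting of a calibrated predictor, as in [CDV24].

**THEOREM 4.1.** *Let $0<\delta<1$. Suppose the chooser supplies correlation at least a constant $\beta>0$ whenever $dQ/dD\le1/(1-\delta)$, and put $A=(1-\delta)\beta$. Then error at most $(1-\delta)/2$ can be reached in at most*
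$$k=1+9\delta^2\ln(1+1/\delta)/A^2$$
*rounds, by a branching program of width $O(1/A)$.*

*Proof.* While $M>1-\delta$, present the density $(1-|u|)/(M(1+yu))$, which is at most $1/M$. Split all cells, obtaining new means $u'$. Then merge cells that agree in $\lfloor3u'/A\rfloor$. The merge does not change $M$.

The covariance of $y$ and $h$ within a cell is $(1-u^2)b$. Thus
$$A\le E[(1-|u|)b]\le E[(1-u^2)|b|]\le E|u'-u|.$$
Let $G(x)=(|x|+\delta)\ln(1+|x|/\delta)-|x|$, so that $G''(x)=1/(|x|+\delta)$. If the round does not win, both $E|u|$ and $E|u'|$ are below $\delta$. Taylor's theorem and Cauchy–Schwarz then give
$$E[G(u')-G(u)]\ge E\frac{(u'-u)^2}{2(|u|+|u'|+\delta)}\ge\frac{A^2}{6\delta}.$$
The merge loses at most $(A/3)^2/(2\delta)$, leaving a gain of $A^2/(9\delta)$. Until the weightor wins,
$$0\le E[G(u)]\le G(1)E|u|\le\delta\ln(1+1/\delta).$$
This bounds the number of rounds. ∎

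**COROLLARY 4.2.** *Let $\delta\le1/2$. Suppose no circuit of size $k(s+C/\beta)$ agrees with $y$ with probability at least $(1+\delta)/2$, where $C$ is a suitable absolute constant. Then there is a distribution $Q\le D/(1-\delta)$ under which every circuit of size $s$ has correlation less than $\beta$ with $y$.*

*Proof.* Otherwise circuits of size $s$ can serve as the chooser. Each layer of the resulting program takes $O(1/\beta)$ further gates. ∎

The order $\delta^2\ln(1/\delta)/\beta^2$ is optimal in the game as $\beta\to0$. Indeed, $Q\le D/(1-\delta)$ implies $\mathrm{KL}(Q\|D)\le-\ln(1-\delta)$, so the chooser for the second row of the table is legal here.

### 4.2. The Best Achievable Accuracy

Let $\operatorname{kl}(q\|\eta)$ denote binary relative entropy. Call $\eta\in(0,1]$ *admissible* if
$$\gamma(\operatorname{kl}(q\|\eta))\le(1-q)/2\quad\text{for all }q\in[\eta,1].$$
Let $\eta^*$ be the supremum of the admissible values, or zero if there are none.

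**THEOREM 4.3.** *For every profile, $K(\gamma,\varepsilon)$ is finite if $\varepsilon>\eta^*/2$ and infinite if $\varepsilon<\eta^*/2$.*

*Proof.* If $\eta$ is admissible, the chooser keeps an erasure state of measure $\eta$ and answers with fair coins on $H$. Its edge is $(1-q)/2$, where $q=Q(H)$. For $q\ge\eta$ this is legal because $\mathrm{KL}(Q\|D)\ge\operatorname{kl}(q\|\eta)$. For $q<\eta$ it exceeds $(1-\eta)/2\ge\gamma(0)$. The loss is therefore always at least $\eta/2$.

Now let $\eta=2\varepsilon>\eta^*$, and let $q$ violate admissibility. Given $P\le D/\eta$, write $D=\eta P+(1-\eta)P'$ and present $Q=qP+(1-q)P'$. By data processing, $\mathrm{KL}(Q\|D)\le\operatorname{kl}(q\|\eta)$. The error of the answer under $P$ is at most
$$\frac{1/2-\gamma(\operatorname{kl}(q\|\eta))}{q}<\frac12.$$
This bound does not depend on $P$, so Theorem 4.1 applies with $\delta=1-\eta$. ∎

### 4.3. Other Divergences

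For $1<\alpha\le\infty$, put $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$. Let $K_\alpha$ be the optimal number of rounds when the divergence in the game is
$$D_\alpha(Q\|D)=\alpha'\ln\|dQ/dD\|_\alpha.$$
The case $\alpha=\infty$ is smooth boosting. We set $\gamma(r)=\gamma(0)$ for $r<0$.

**THEOREM 4.4.** *There is an absolute constant $c>0$ such that, for $R\ge2$,*
$$\liminf_{\kappa\to0}\kappa^2K_\alpha(\kappa\gamma,\varepsilon)\ge\frac{cR}{\gamma(R-\alpha')^2}.$$
*If $\alpha=\infty$ and $\gamma(R+1)=0$, the denominator can be replaced by $\lim_{r\uparrow R}\gamma(r)^2$.*

*Proof.* The chooser first creates a noisy copy $h_0$ of $y$ with error $m\in(\varepsilon,2\varepsilon]$. It returns $h_0$ whenever $Q(h_0\ne y)\le(1-\kappa)/2$. In any other round, Hölder's inequality gives
$$D_\alpha(Q\|D)\ge\ln(1/m)-\alpha'\ln2-o(1). \tag{4}$$
In those rounds the chooser uses fresh copies of correlation $b$, specified below. If $b=0$, it can continue forever.

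Let $f$ be half the posterior log odds that $h_0$ is correct. It starts at $f_0=\frac12\ln((1-m)/m)\ge0.4R$ and moves in steps of $\pm\operatorname{artanh}b$. Given $h_0\ne y$, its drift per step is $-b\operatorname{artanh}b$. For small $b$, Kolmogorov's maximal inequality shows that it reaches $(-\infty,0]$ within $f_0/(100b^2)$ steps with conditional probability less than $1/20$.

For the first claim, take $m=2\varepsilon$ and $b=2\kappa\gamma(R-\alpha')$. This is legal for small $\kappa$ by (4). During these steps the optimal error stays at least $19m/20>\varepsilon$.

For the second claim, fix $r<R$ and choose $m$ with $r<\ln(1/(2m))$. Take $b=4\kappa\gamma(r)$, increased by a factor $1+o(1)$ so that $f_0/\operatorname{artanh}b$ is an integer. On cells where $f$ has reached zero, use fair coins from then on. The rule $h_0$ remains optimal, so the loss is at least $m$.

The cells with $f=0$ are balanced, so during these steps they have measure at most $m/10$. Any $Q$ requiring a positive edge has ratio at most $e^{R+1}$, and gives them weight at most $e/10<1/2$. The correlation is thus at least $b/2$, which is legal by (4). Let $r\uparrow R$. ∎

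For the third row of the table, every fixed $\alpha>1$ costs an extra factor of order at least $R$. For the last row, smooth boosting needs order at least $R/\delta^2$, compared with $R+\ln^2(1/\delta)$ in the Kullback–Leibler model.

## 5. SUMMARY AND OPEN PROBLEMS

The integral (1) gives the number of calls needed to boost a learner with a small, distribution-dependent edge, up to absolute constants. The upper bound and the formula for the best achievable accuracy hold for edges of any size.

Three questions remain. Our lower bound loses a shift of $2\sigma$ and an additive term, so it does not settle the number of calls for large edges. The strategy of Theorem 3.1 uses the profile to choose its steps, and we do not know whether this knowledge is necessary. Finally, we have counted only calls. The optimal number of examples for a given profile is open.
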